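\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{fact}{Fact}[section]
\newtheorem{proposition}[fact]{Proposition}
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{corollary}[fact]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\tr}[3]{\langle #1\mid #2\mid #3\rangle}
\newcommand{\re}{{\upharpoonright}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Sf}{\mathcal S_n^{\mathrm{fin}}}
\newcommand{\K}{\mathcal K}
\newcommand{\Cd}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\Bl}{B_{\mathrm{lift}}}
\newcommand{\Br}{B_{\mathrm{read}}}
\newcommand{\Bw}{B_{\mathrm{walk}}}

\title{Set independence has no short characterization}
\author{Claude}
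\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set independence, also called embedded multivalued dependency, is known to have no finite characterization. We determine how large a characterization on $n$ variables has to be, when the number of values is not bounded. The shortest program which lists the set independence relations has $\Theta(n2^n)$ bits. The smallest Boolean circuit which recognizes them has size $2^{\Theta(n2^n)}$. In a characterization by rules over the $n$ variables, $\Theta(n2^n)$ premises in the longest rule are necessary and sufficient. All three results hold for arbitrary and for finite function sets. The lower bounds come from one construction, which codes a computation on $\Omega(n2^n)$ input bits by a single rule over $n$ variables.
\end{abstract}

\section{Introduction}

\subsection{Independence}

Let $\Sigma$ be a set of functions on a set $I$ of variables, and let $X,Y,Z\subseteq I$ be pairwise disjoint. The triple $\tr XYZ$ \emph{holds} in $\Sigma$ iff for all $\sigma,\tau\in\Sigma$ which agree on $Y$, some $\rho\in\Sigma$ agrees with $\sigma$ on $X\cup Y$ and with $\tau$ on $Y\cup Z$.

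D.~Gabbay and K.~Schlechta \cite{GS11} call this set independence, and study it in connection with non-monotonic logic. Their main result is that it has no finite characterization. The proof uses loop rules, whose number of premises is linear in the number of variables.

In database theory the same notion is R.~Fagin's embedded multivalued dependency \cite{Fag77}. There, D.~S.~Parker and K.~Parsaye-Ghomi \cite{PP80}, and Y.~Sagiv and S.~Walecka \cite{SW82}, had shown that rules with a bounded number of premises do not suffice. The strongest result known to us is due to C.~Herrmann \cite{Her95}: validity of a rule is undecidable, for arbitrary as well as for finite function sets. The corresponding results for probabilistic independence are due to M.~Studen\'y \cite{Stu92}, and to C.~T.~Li \cite{Li22} and L.~K\"uhne and G.~Yashfe \cite{KY22}.

These theorems exclude a characterization for all numbers of variables at once. For each fixed number $n$ there is a finite one, as there are only finitely many ternary relations to consider. We determine how large it has to be.

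\subsection{Overview}

We measure a characterization on $n$ variables in three ways, and find the order of growth for each (Proposition~\ref{upper} and Theorem~\ref{main}).
\begin{enumerate}
\item If it consists of rules over the $n$ variables, some rule needs $\Omega(n2^n)$ premises, and $n2^{n-1}$ premises suffice.
\item If it is a Boolean circuit, the least possible size is $2^{\Theta(n2^n)}$. Nondeterminism does not help.
\item If it is a program which lists the relations, with no limit on its running time, the least possible length is $\Theta(n2^n)$ bits.
\end{enumerate}
Item (1) replaces the linear bound given by the loop rules by one of optimal order. Item (3) contains Herrmann's theorem, since a decision procedure would give programs of $O(\log n)$ bits. The results hold for arbitrary and for finite function sets, and the lower bounds also for every class in between. The number of values is never bounded in advance, so we claim nothing about two-valued function sets. The constants in the lower bounds are very small, and we do not try to optimize them.

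Section~\ref{basic} has the upper bounds. In Section~\ref{family} we find $\Omega(n2^n)$ triples, each of which can be switched off separately in a way that a machine can detect. In Section~\ref{machines} we express the machine by triples, using a number of new variables which does not depend on $n$. This is essential, as each new variable costs a factor of about $2$. Section~\ref{short} puts the parts together. We do not use any of the undecidability theorems mentioned above.

\subsection{Discussion of two simple examples}

We omit braces and union signs inside triples.

\begin{example}
The shortest interesting loop rule is
\[
\tr a{b_1}{b_2},\ \tr a{b_2}{b_3},\ \tr a{b_3}{b_1}\ \Rightarrow\ \tr a{b_1}{b_3}.
\]
To verify it, take $\sigma,\tau$ which agree at $b_1$, and combine the value $\sigma(a)$ successively with the values of $\tau$ on
\[
\{b_1\},\ \{b_1,b_2\},\ \{b_2\},\ \{b_2,b_3\},\ \{b_3\},\ \{b_3,b_1\}.
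\]
This is a walk in the cube of all subsets of $I-\{a\}$. For $|I|=n$ there are $n$ such cubes, each with $2^{n-1}$ vertices. This is where the quantity $n2^n$ comes from.
\end{example}

\begin{example}\label{marker}
Let $R\subseteq\Sigma$. Add a variable $\mu$, which takes one common value on the members of $R$, and a value of its own on each other member of $\Sigma$. Then $\tr X{Y\mu}Z$ holds in the extended set iff $\tr XYZ$ holds in $R$. So one variable, a \emph{marker}, lets us speak about an arbitrary subset.
\end{example}

\subsection{Basic definitions}

\begin{definition}
Let $I$ be finite, and write $[n]:=\{1,\dots,n\}$.
\begin{enumerate}
\item A \emph{function set} over $I$ is a non-empty set $\Sigma$ of functions with domain $I$. We write $\Sigma\re X$ for the set of their restrictions to $X$.
\item In $\tr XYZ$ we call $Y$ the \emph{middle} and $X,Z$ the \emph{outsides}. The function $\rho$ required above is a \emph{witness} for $\sigma,\tau$. A triple is \emph{elementary} iff both outsides are singletons. If $t$ is a triple and $a$ a new variable, $t^a$ is $t$ with $a$ added to the middle.
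\item A \emph{relation} on $I$ is any set of triples over $I$. There are $4^{|I|}$ triples. The \emph{set independence relation} $\ind(\Sigma)$ consists of the triples which hold in $\Sigma$. Let $\Sn$ be the class of all $\ind(\Sigma)$ with $\Sigma$ over $[n]$, and $\Sf$ the class of those with $\Sigma$ finite.
\item A \emph{rule} $P\Rightarrow t$ consists of a set $P$ of triples, its premises, and a triple $t$. A relation $T$ \emph{obeys} it iff $P\not\subseteq T$ or $t\in T$. The rule is \emph{valid} iff every $\ind(\Sigma)$ obeys it, and \emph{finitely valid} iff this is so for finite $\Sigma$. Let $\cl(P)$ be the set of all $t$ such that $P\Rightarrow t$ is finitely valid.
\item A set of rules \emph{characterizes} the class of the relations which obey all of them.
\end{enumerate}
\end{definition}

\begin{definition}
Circuits are Boolean circuits of fan-in at most $2$, and their size is the number of nodes. A relation is given to a circuit by one bit for each triple. A \emph{nondeterministic} circuit has additional input bits, and accepts iff it outputs $1$ for some choice of these.

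Programs are binary words for a fixed universal machine $\mathbf U$. As usual, this means that $\mathbf U(p,v)$ is partial computable, and that for every partial computable $\mathbf V$ there is a word $\pi$ with $\mathbf U(\pi p,v)=\mathbf V(p,v)$ for all $p,v$. A program $p$ \emph{lists} a class of relations on $[n]$ iff, on empty input $v$, it outputs the list of its members and halts.
\end{definition}

\section{Basic results and upper bounds}\label{basic}

\subsection{Products, elementary triples, and walks}

The following is standard. For (1) and (2) see \cite{GS11}, for (3) see \cite{Mat92}.

\begin{fact}\label{standard}
\leavevmode
\begin{enumerate}
\item Triples with an empty outside always hold. These rules are valid:
\begin{gather*}
\tr XYZ\Rightarrow\tr ZYX,\qquad
\tr XY{ZW}\Rightarrow\tr XYZ,\\
\tr XY{ZW}\Rightarrow\tr X{YW}Z,\qquad
\tr XYZ,\ \tr X{YZ}W\Rightarrow\tr XY{ZW}.
\end{gather*}
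\item The \emph{product} of function sets $\Sigma_1,\dots,\Sigma_k$ over $I$ consists of the functions $i\mapsto(f_1(i),\dots,f_k(i))$ with $f_j\in\Sigma_j$. A triple holds in it iff it holds in every $\Sigma_j$. Consequently, $T\in\Sn$ iff $T$ obeys all valid rules, and $T\in\Sf$ iff $T$ obeys all finitely valid rules. In particular, $\cl(P)\in\Sf$ for every relation $P$ on $[n]$.
\item $\tr XYZ$ holds iff all its \emph{elementary parts} hold. These are the triples $\tr aKb$ with $a\in X$, $b\in Z$, and $Y\subseteq K\subseteq (X\cup Y\cup Z)-\{a,b\}$.
\end{enumerate}
\end{fact}

Fix $a\in I$. The \emph{$a$-cube} is the graph on the subsets of $I-\{a\}$ with the edges $\{K,K\cup\{b\}\}$, $b\notin K$. We identify this edge with the triple $\tr aKb$. The next fact is the idea behind the loop rules, and goes back to \cite{SW82}.

\begin{fact}\label{walk}
Let $F$ be a set of edges of the $a$-cube. Suppose there is a walk from $K$ to $K\cup\{b\}$ all of whose upward steps are in $F$. Then $F\Rightarrow\tr aKb$ is valid. In particular, any set of edges follows from a spanning forest of it.
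\end{fact}

\begin{proof}
Let $F$ hold in $\Sigma$, and let $\sigma,\tau$ agree on $K$. Call $L$ good iff some $\rho\in\Sigma$ agrees with $\sigma$ at $a$ and with $\tau$ on $L$. Then $K$ is good, and subsets of good sets are good. If $\rho$ shows that $L$ is good and $\tr aL{b'}\in F$, a witness for $\rho,\tau$ shows that $L\cup\{b'\}$ is good. So $K\cup\{b\}$ is good.
\end{proof}

\subsection{The upper bounds}

In (1) below we code a relation by integer vectors, in the spirit of Studen\'y's imsets \cite{Stu05}. The argument for (3) is that of Barzdin's lemma, see \cite{LV08}.

\begin{proposition}\label{upper}
Let $\K$ be $\Sn$ or $\Sf$.
\begin{enumerate}
\item $|\K|\le 2^{2n2^n}$.
\item $\K$ is characterized by $2^{O(n2^n)}$ rules with at most $n2^{n-1}$ premises each. Hence it is recognized by a circuit of size $2^{O(n2^n)}$.
\item $\K$ is listed by a program of $O(n2^n)$ bits.
\end{enumerate}
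\end{proposition}

\begin{proof}
For $T\in\Sn$ and $a\in[n]$, choose a spanning forest $F_a(T)$ of those edges of the $a$-cube which belong to $T$. Let $F(T)$ be the union of these $n$ forests. It has at most $n(2^{n-1}-1)$ members. By Facts~\ref{standard} and~\ref{walk}, $F(T)\Rightarrow t$ is valid for all $t\in T$.

(1) For each vertex of the $a$-cube, record the number of edges of $F_a(T)$ which lead up from it, minus the number which lead down. With $V:=2^{n-1}$, this vector is the difference of two vectors in $\mathbb N^V$ with sum at most $V$. So there are at most $\binom{2V}{V}^2\le16^V$ possibilities for each $a$, and at most $2^{2n2^n}$ in all.

Suppose $T$ and $T'$ have the same vectors. Direct the edges of $F_a(T)$ upward and those of $F_a(T')$ downward. In the resulting directed multigraph, every vertex has equal indegree and outdegree, so every arc lies on a directed cycle. By Fact~\ref{walk}, $F_a(T')\subseteq T$. This holds for all $a$, so $T'\subseteq T$, and by symmetry $T=T'$.

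(2) $\K$ is closed under intersection and contains the set of all triples. Write $\overline P$ for the least member of $\K$ containing $P$. Take the rules $P\Rightarrow t'$ with $t'\in\overline P$, where $P$ is empty, or $P=F(T)\cup\{t\}$ for some $T\in\K$ and some triple $t$. By (1), their number is as claimed, and the members of $\K$ obey them.

Conversely, let a relation $T^*$ obey them. Then $\overline\emptyset\subseteq T^*$, so there is a maximal $T\in\K$ with $T\subseteq T^*$. For $t\in T^*-T$, the relation $\overline{F(T)\cup\{t\}}$ would be a bigger one. So $T^*=T$.

(3) $\Sf$ is recursively enumerable, uniformly in $n$. A triple is a first order sentence about an $n$-ary predicate, so the valid rules are recursively enumerable, and so is the complement of $\Sn$. Given $n$ and the number $|\K|$, a program can run the appropriate enumeration and knows when to stop. Now use (1).
\end{proof}

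\section{A large family of independent triples}\label{family}

\subsection{The family}

In this section $n\ge8$. We choose the middles from a code of R.~Graham and N.~Sloane \cite{GS80}. Codes have been used in a similar way to construct many matroids \cite{Knu74}, and well separated faces of the cube to construct many gaussoids \cite{BK20}.

\begin{definition}
For a residue $b$ modulo $n$, let $\Cd$ consist of all $K\subseteq[n]$ such that $3$ divides $|K|$ and $\sum_{k\in K}k\equiv b\pmod n$. Set
\[
D:=\{\tr iKj:\ K\in\Cd,\ i,j\in[n]-K,\ i<j\}.
\]
We fix the least $b$ for which $|D|$ is maximal.
\end{definition}

\begin{fact}\label{size}
If $K\ne K'$ are members of $\Cd$ of equal size, then $|K'-K|\ge2$. Moreover, $n2^{n-5}\le|D|\le n2^n$.
\end{fact}

\begin{proof}
Exchanging one element changes the sum modulo $n$, which gives the first claim. Hence $\tr iKj\in D$ is determined by $K\cup\{i\}$ and $j$, which gives the upper bound. At least $(2^{n-2}-2)/3$ subsets of a set of size $n-2$ have size divisible by $3$. Averaging over $b$, we get $|D|\ge(n-1)(2^{n-2}-2)/6$. This is at least $n2^{n-5}$ for $n\ge8$.
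\end{proof}

We shall often want to make all small triples true without disturbing the big ones. This is done by adding a Reed--Solomon code in general position. Note that renaming the values of each variable injectively does not change $\ind(\Sigma)$.

\begin{fact}[Padding]\label{pad}
Let $\Sigma$ be a finite function set over $[n]$, and $1\le h<n$. After renaming values, we have $\Sigma\subseteq\F^n$ for a finite field $\F$, and there is $\Lambda\subseteq\F^n$ such that
\begin{enumerate}
\item $\Lambda\re L=\F^L$ whenever $|L|\le h$,
\item a member of $\Lambda$ agrees with any other member of $\Lambda$, and with any member of $\Sigma$, in at most $h$ places.
\end{enumerate}
In particular $\Lambda\cap\Sigma=\emptyset$, and every triple with at most $h$ variables holds in $\Lambda\cup\Sigma$.
\end{fact}

\begin{proof}
Let $\F$ have prime order $q>n$. Let $\Lambda$ consist of the vectors $(p(1),\dots,p(n))$, for the polynomials $p$ of degree less than $h$. Only the claim about members of $\Sigma$ needs proof.

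For each $L$ of size $h+1$, some non-zero linear form on $\F^L$ vanishes on $\Lambda\re L$. Treat the new names as unknowns, one for each variable and each of its values. We need that different values of a variable get different names, and that the form for $L$ does not vanish at $s\re L$, for all $L$ and all $s\in\Sigma$. So certain non-zero linear forms in the unknowns must not vanish. Their number does not depend on $q$, and each vanishes on a fraction $1/q$ of all choices. For large $q$ there is a good choice.
\end{proof}

\begin{fact}\label{closed}
Let $t$ be a triple over $[n]$ with non-empty outsides. If $D\Rightarrow t$ is finitely valid, then $t\in D$, up to exchanging the outsides.
\end{fact}

\begin{proof}
A non-elementary $t$ has elementary parts whose middles have two consecutive sizes, and one of these middles is not in $\Cd$. So it suffices to find, for $K\notin\Cd$, a finite function set in which $D$ holds and a given $\tr iKj$ fails. Let $m:=|K|$. In both cases below, two functions agree exactly on $K$, and no two different functions agree in $m+1$ places. So $\tr iKj$ fails.

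Case 1: $3$ does not divide $m$. Take the vectors $(p(1),\dots,p(n))$ for all polynomials of degree at most $m$ over a prime field of order greater than $n$. Elementary triples whose middle has size less than $m$ hold by interpolation. Those with a middle of size greater than $m$ hold, as the middle determines the function.

Case 2: $3$ divides $m$. Take two functions which agree exactly on $K$. If $m>0$, pad them with $h=m-1$. The triples in $D$ with a middle of size less than $m$ have at most $m-1$ variables, so they hold. No two different functions agree on the middle of any other triple in $D$.
\end{proof}

\subsection{Testing a single triple}

A rule can only assert that certain functions exist. So we need a test for $d\in D$ which asks only for functions with prescribed agreements. The difficulty is that such a test cannot ask two functions to be different. We solve it by two more variables $c_0,c_1$, which limit how fast a chain of functions can approach $\tau$. Indices of $c$ are read modulo $2$.

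\begin{definition}
$\Bl$ consists of all triples $\tr{c_r}{K'}L$, where $r\ge1$, and $K',L\subseteq[n]$ are disjoint sets with $|K'|=3r-3$ and $|L|=3$.

Let $d=\tr iKj\in D$ with $|K|=3\ell$. Let $\Sigma$ be a function set over $[n]\cup\{c_0,c_1\}$, and $\sigma,\tau\in\Sigma$. We say that $(\Sigma,\sigma,\tau)$ \emph{passes the test for $d$} iff there are $\rho_0,\dots,\rho_\ell,\rho\in\Sigma$ such that
\begin{enumerate}
\item $\rho_0=\sigma$, and $\rho_r(c_r)=\rho_{r-1}(c_r)$ for $1\le r\le\ell$,
\item $\rho_\ell$ agrees with $\tau$ on $K$,
\item $\rho$ agrees with $\rho_\ell$ at $i$, and with $\tau$ on $K\cup\{j\}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{test}
Let $S\subseteq D$.
\begin{enumerate}
\item If $\Bl\cup S$ holds in $\Sigma$, then every $(\Sigma,\sigma,\tau)$ passes the tests for all $d\in S$.
\item There is a finite $\Sigma$ in which $\Bl\cup S$ holds, with $\sigma,\tau\in\Sigma$ such that $(\Sigma,\sigma,\tau)$ passes the test for no $d\in D-S$.
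\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose $\emptyset=K_0\subset\dots\subset K_\ell=K$ with $|K_r|=3r$. Let $\rho_r$ be a witness of $\tr{c_r}{K_{r-1}}{K_r-K_{r-1}}$ for $\rho_{r-1},\tau$. Inductively, it agrees with $\tau$ on $K_r$. Let $\rho$ be a witness of $d$ for $\rho_\ell,\tau$.

(2) If a product passes a test, so does each factor. By Fact~\ref{standard}(2), it therefore suffices to treat $S=D-\{d\}$. Let $d=\tr iKj$ and $|K|=m=3\ell$. We proceed in four steps.

\medskip\noindent
\emph{Step 1: destroying $d$ on its own level.}
Let $\F$ be a prime field of order greater than $n$, and $\infty$ a new value. For $\alpha,\beta\in\F$, let the \emph{box} $(\alpha,\beta)$ consist of the following functions $s$ on $[n]$. On $K$, $s$ is $0$. For $k\notin K$, $s(k)=\alpha+\beta k$, with two exceptions: if $\beta=0$, then $s(i)=\infty$ is also allowed, and if $\beta=1$, then $s(j)=\infty$ is also allowed. Let $\Theta$ be the union of all boxes.

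No $s\in\Theta$ has $s(i)=s(j)=\infty$. For any other pair of variables outside $K$, all combinations of their values occur. So all triples in $D-\{d\}$ with middle $K$ hold in $\Theta$.

The values at two variables outside $K$ determine the box. This is clear if both are in $\F$. Otherwise the value $\infty$ determines $\beta$, and the other value determines $\alpha$. By Fact~\ref{size}, two functions which agree on some $K'\in\Cd-\{K\}$ of size $m$ lie in the same box. A box is a Cartesian product, so it contains a witness. Thus all triples in $D-\{d\}$ with a middle of size $m$ hold in $\Theta$.

\medskip\noindent
\emph{Step 2: the core.}
Take a prime field $\F'$ of order greater than $n$ and $|\Theta|$, and pairwise different $\lambda_s\in\F'$ for $s\in\Theta$. Let $\Lambda_\ell$ consist of the functions
\[
(s,p):\ k\mapsto(s(k),p(k)),
\]
where $s\in\Theta$, and $p$ is a polynomial over $\F'$ of degree at most $m+2$ whose coefficient in degree $m+2$ is $\lambda_s$. For fixed $s$, the values of $p$ at any $m+2$ places can be prescribed freely. Fix $\tau_0=(s_0,p_0)\in\Lambda_\ell$ with $s_0(j)=\infty$, and set
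\[
\Lambda':=\{(s,p)\in\Lambda_\ell:\ s(i)=\infty\ \text{ or }\ p\re K\ne p_0\re K\}.
\]
We have:
\begin{itemize}
\item[(C1)] Different members of $\Lambda_\ell$ agree in at most $m+2$ places.
\item[(C2)] The triples in $D-\{d\}$ with a middle of size $m$ hold in $\Lambda_\ell$.
\item[(C3)] $\Lambda'\re L=\Lambda_\ell\re L$ for all $L$ of size $m$.
\item[(C4)] If $f\in\Lambda'$ agrees with $\tau_0$ on $K$, then no member of $\Lambda_\ell$ agrees with $f$ at $i$ and with $\tau_0$ at $j$.
\end{itemize}
(C1) holds as $p$ determines $s$. (C2) follows from Step 1, as these triples have $m+2$ variables. For (C3), let $(s,p)$ be given. If $L\ne K$, keep $s$ and $p\re L$, and make $p$ differ from $p_0$ at a point of $K-L$. If $L=K$, keep $p\re K$, and replace $s$ by some $s'$ with $s'(i)=\infty$; both $s$ and $s'$ are $0$ on $K$. In (C4), the first component of $f$ is $\infty$ at $i$, and that of $\tau_0$ is $\infty$ at $j$.

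\medskip\noindent
\emph{Step 3: the other levels.}
Set $\Sigma_\ell:=\Lambda_\ell$. For $r=\ell-1,\dots,0$, pad $\Sigma_{r+1}$ with $h=3r+2$. Call the added set $\Lambda_r$, and set $\Sigma_r:=\Lambda_r\cup\Sigma_{r+1}$. For $r>\ell$, let $\Lambda_r$ and $\Sigma_r$ be empty. The $\Lambda_r$ are pairwise disjoint. By Fact~\ref{pad} and (C1), a member of $\Lambda_r$ agrees with another member of $\Sigma_r$ in at most $3r+2$ places. Hence:
\begin{itemize}
\item[$(*)$] Two different members of $\Sigma_0$ which agree in at least $3r$ places both belong to $\Sigma_r$.
\end{itemize}
So a triple in $D-\{d\}$ with a middle of size $3r$ holds in $\Sigma_0$: for $r<\ell$ by Fact~\ref{pad}, for $r=\ell$ by (C2), and for $r>\ell$ trivially.

\medskip\noindent
\emph{Step 4: the variables $c_0,c_1$.}
Define an increasing sequence of subsets of $\Sigma_0$ by
\[
A_\theta:=\begin{cases}
\Lambda_0\cup\dots\cup\Lambda_\theta&\text{if }\theta<\ell,\\
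\Lambda_0\cup\dots\cup\Lambda_{\ell-1}\cup\Lambda'&\text{if }\theta=\ell,\\
\Sigma_0&\text{if }\theta>\ell.
\end{cases}
\]
By Fact~\ref{pad}(1) for $r<\ell$, and by (C3) for $r=\ell$, we have for all $r$:
\begin{itemize}
\item[$(**)$] $A_r\re L=\Sigma_0\re L$ for all $L$ of size $3r$.
\end{itemize}
Let $\Sigma$ contain one function $[f,\theta]$ for each $0\le\theta\le\ell+1$ and $f\in A_\theta$. It equals $f$ on $[n]$. Its value at $c_0$ is the even member of $\{\theta,\theta+1\}$, and its value at $c_1$ is the odd one. We call $\theta$ its \emph{time}. If $c_r$ takes the value $\eta$, the functions with this value restrict on $[n]$ exactly to $A_\eta$. As $\Sigma\re[n]=\Sigma_0$, the triples in $D-\{d\}$ hold in $\Sigma$.

Consider $\tr{c_r}{K'}L\in\Bl$. Let $[f,\theta]$ and $[f',\theta']$ agree on $K'$, and let $\eta$ be the value of the first at $c_r$. We need a member of $A_\eta$ which agrees with $f'$ on $K'\cup L$. If $f=f'$, take $f$. Otherwise $f\in\Sigma_{r-1}$ by $(*)$. As $f\in A_\eta\subseteq\Lambda_0\cup\dots\cup\Lambda_\eta$, we get $\eta\ge r-1$. But $\eta\equiv r\pmod2$, so $\eta\ge r$, and $(**)$ applies. Thus $\Bl$ holds.

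Let $\sigma$ be any function of time $0$, and $\tau:=[\tau_0,\ell+1]$. Suppose the test for $d$ is passed. Functions which agree at $c_0$ or at $c_1$ differ in time by at most $1$. So $\rho_\ell$ has time at most $\ell$, and $\rho_\ell\re[n]\in A_\ell$. Both $\rho_\ell\re[n]$ and $\rho\re[n]$ agree with $\tau_0$ on $K$, so they lie in $\Lambda_\ell$ by $(*)$. Hence $\rho_\ell\re[n]\in\Lambda'$, and $\rho$ contradicts (C4).
\end{proof}

\section{Construction of rules from machines}\label{machines}

\subsection{Discussion}

We use two kinds of nondeterministic machines, both of which put pebbles on the members of a function set. A reader can count, and can address a variable by its number. A walker cannot count, and sees only a fixed set of variables. We reduce readers to walkers, and walkers to triples. Each reduction has two halves: acceptance is transferred in all function sets, and non-acceptance is transferred to one finite counterexample.

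\begin{definition}
A \emph{machine} is a finite directed graph of states, with a start state and an accepting state, whose edges are labelled by instructions. It has a fixed number $r\ge2$ of pebbles. An \emph{input} is $(\Sigma,\sigma,\tau)$ with $\sigma,\tau\in\Sigma$. Pebbles $1$ and $2$ stay on $\sigma$ and $\tau$. The others start on arbitrary members of $\Sigma$. A run begins in the start state and follows edges whose instructions can be carried out. The input is \emph{accepted} iff some run reaches the accepting state.
\begin{enumerate}
\item A \emph{walker} over a finite set $C$ of variables has two kinds of instructions: move pebble $i\ge3$ to an arbitrary member of $\Sigma$; check that pebbles $i$ and $j$ agree at a given $c\in C$.
\item A \emph{reader} works on function sets over $[w]$, for any $w$. It has finitely many counters, of which one starts with $w$ and the others with $0$. It can move pebbles as above, increment a counter, decrement a positive counter, and check that a counter is $0$. It can also check that the content $k$ of a counter lies in $[w]$ and that pebbles $i$ and $j$ agree at the variable $k$.
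\end{enumerate}
\end{definition}

Neither machine can check that two functions disagree. With its counters, a reader can carry out any computation \cite{Min67}.

\subsection{From readers to walkers}

We add to $[w]$ the thirteen variables
\[
C:=\{0,\ w+1,\ g,\ y,\ y',\ a,\ b_0,\ b_1,\ b_2,\ x,\ x',\ \delta,\ \delta'\}.
\]
The end variables $0$ and $w+1$ are regarded as two fixed symbols, so $C$ does not depend on $w$. Let $W:=\{0,\dots,w+1\}$, and read indices of $b$ modulo $3$. The set $\Br$ consists of
\begin{itemize}
\item[(R1)] $\tr{yy'}gW$,
\item[(R2)] $\tr y{\{k,k+1\}}{y'}$ for $0\le k\le w$,
\item[(R3)] $\tr ak{b_k}$ for $k\in W$,
\item[(R4)] $\tr x\emptyset\delta$ and $\tr{x'}\emptyset{\delta'}$.
\end{itemize}

For an input $(\Sigma,\sigma,\tau)$ and a variable $\xi$, we write $\Sigma_\xi:=\{f\in\Sigma:f(\xi)=\sigma(\xi)\}$. If $t^\xi$ holds in $\Sigma$, then $t$ holds in $\Sigma_\xi$.

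\begin{fact}\label{reader}
For every reader there is a walker over $C$ such that, for all $w$:
\begin{enumerate}
\item Let $\Br$ hold in $\Sigma$, and $\sigma(g)=\tau(g)$. If the reader accepts the restriction of $(\Sigma_g,\sigma,\tau)$ to $[w]$, then the walker accepts $(\Sigma,\sigma,\tau)$.
\item Let $\Sigma$ over $[w]$ be finite. Suppose that the reader does not accept $(\Sigma,\sigma,\tau)$, and that its counters have a common bound in all runs on this input. Then there is a finite input $(\Sigma^+,\sigma^+,\tau^+)$ over $[w]\cup C$, with $\sigma^+(g)=\tau^+(g)$, which the walker does not accept, and such that $\Br$ and all $t^g$ with $t\in\ind(\Sigma)$ hold in $\Sigma^+$.
\end{enumerate}
\end{fact}

\begin{proof}
\emph{The walker.} With spare pebbles, a walker can verify the following properties.
\begin{itemize}
\item $f$ is an \emph{original} iff $f(g)=\sigma(g)$.
\item $f$ is a \emph{handle} iff $f(y)=\sigma(y)$ and $f(y')=\tau(y')$.
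\item $f\approx_kf'$ iff some $u$ has $u(a)=f(a)$ and $u(b_k)=f'(b_k)$. This depends only on $k$ modulo $3$.
\item $f'$ is a \emph{successor} of $f$ iff there are $u,u'$ with
\[
u(x)=f(x),\quad u(\delta)=\tau(\delta),\quad u'(x')=u(x'),\quad u'(\delta')=\sigma(\delta'),\quad u'(x)=f'(x).
\]
\end{itemize}
A \emph{$k$-ladder} for an original $s$ is a sequence of handles $h_0,\dots,h_k$ such that
\[
h_0(0)=s(0),\qquad h_j\approx_jh_{j-1}\ \text{ and }\ h_j\approx_{j+1}s\quad(1\le j\le k).
\]
It can be guessed and verified step by step, keeping only the last two handles.

We first describe an intermediate machine, which is a walker with counters, all initially $0$. It guesses a ladder for $\sigma$, counting each verified step. It checks that the last handle agrees with $\sigma$ at $w+1$, and takes the count as its value of $w$. Then it imitates the reader, checking at the start and after each move that the reader's pebbles lie on originals. To compare originals $s,s'$ at $k\in[w]$, it guesses a $k$-ladder for $s$, and checks $h_k\approx_ks$ and $h_k\approx_ks'$.

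The walker is obtained by replacing each counter by a pebble. Zero is represented by agreement with $\sigma$ at $x$, which is checked at the start. To increment, the walker guesses a successor of the present function. To decrement, it guesses a function of which the present one is a successor. It then moves the counter's pebble to a function which agrees with the guess at $x$.

\medskip
(1) Let $s$ be an original. By (R1), there are two functions which agree with $s$ on $W$, one agreeing with $\sigma$ on $\{y,y'\}$, the other with $\tau$. By (R2), for each $0\le k\le w$ there is a handle $h_k$ which agrees with $s$ on $\{k,k+1\}$. By (R3), $f(k)=f'(k)$ implies $f\approx_kf'$. So these handles form ladders. Thus the intermediate machine can find the true $w$, and can follow an accepting run of the reader.

By (R4), every function has a successor. Fix a sequence $f_0=\sigma,f_1,\dots$ in which each term is a successor of the previous one. The walker follows the intermediate machine, representing the number $k$ by the value $f_k(x)$.

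\medskip
(2) We first ignore $x,x',\delta,\delta'$. Extend each $s\in\Sigma$ to $W$ by the value $0$ at both ends. We construct three kinds of functions. Each value which we do not specify is \emph{fresh}, that is, different from $0,1$, from the values in $\Sigma$, and from all other fresh values.
\begin{itemize}
\item \emph{Copies.} For $s\in\Sigma$ and $(y,y')\in\{00,11\}$: the function which equals $s$ on $W$, has the value $0$ at $g$, and has these values at $y,y'$.
\item \emph{Pieces at $k$}, for $0\le k\le w$. For $s\in\Sigma$ and $(y,y')\in\{01,10\}$: the function which equals $s$ on $\{k,k+1\}$ and has these values at $y,y'$.
\item \emph{Links at $k$}, for $k\in W$. For each pair $f\ne f'$ of copies or pieces with $f(k)=f'(k)$: the function which equals $f$ on $\{a,k\}$ and $f'$ at $b_k$.
\end{itemize}
Call the resulting finite set $\Sigma'$. A fresh value at a variable in $W\cup\{g,y,y'\}$ belongs to one function only.

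Different functions which agree at $g$ are copies. This gives (R1), and $t^g$ for $t\in\ind(\Sigma)$. Different functions which agree on $\{k,k+1\}$ are copies or pieces at $k$. Their common values there occur with all four pairs in $\{0,1\}^2$ at $y,y'$, which gives (R2). For (R3), let $f_1\ne f_2$ agree at $k$. Each is a copy, a piece, or a link at $k$. So there are copies or pieces $f,f'$ such that $f$ agrees with $f_1$ on $\{a,k\}$, and $f'$ with $f_2$ on $\{k,b_k\}$. If $f=f'$, this function is a witness. Otherwise their link at $k$ is one.

Let $\sigma'$ be the copy of $\sigma$ with $00$, and $\tau'$ the copy of $\tau$ with $11$. On the input $(\Sigma',\sigma',\tau')$, the originals are the copies, and all handles are pieces. For copies or pieces $f,f'$, the relation $f\approx_kf'$ implies that $f=f'$, or that they agree at some variable in $W$ congruent to $k$ modulo $3$. Indeed, the function $u$ is then either equal to both, or a link made from them.

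We claim that in any ladder, $h_j$ is a piece at $j$. For $j=0$, the value of $h_0$ at $0$ is not fresh. Let $h_{j-1}$ be a piece at $j-1$. Among $j-1,j$ only $j$ is congruent to $j$, so $h_j\approx_jh_{j-1}$ shows that the value of $h_j$ at $j$ is not fresh. So $h_j$ is a piece at $j-1$ or at $j$. The condition $h_j\approx_{j+1}s$ excludes the first case.

Consequently, the intermediate machine can only find the true $w$, and a successful comparison at $k$ implies $s(k)=h_k(k)=s'(k)$. So it only imitates true runs of the reader. It does not accept, and its counters stay below $p-1$ for some $p\ge3$.

It remains to add the last four variables. Define $\nu:\mathbb Z_p\to\mathbb Z_p$ by $\nu(k):=k+1$ for $0\le k<p-1$, and $\nu(p-1):=p-1$. Let $\Sigma^+$ consist of all extensions of members of $\Sigma'$ by values
\[
x,x'\in\mathbb Z_p,\qquad\delta=x'-\nu(x),\qquad\delta'=x'-x.
\]
Then (R4) holds, and the other triples are not affected. Extend $\sigma'$ by $(x,x')=(0,0)$ to $\sigma^+$, and $\tau'$ by $(x,x')=(0,1)$ to $\tau^+$. Then $\sigma^+(\delta')=\tau^+(\delta)=0$. So $f'$ is a successor of $f$ iff $f'(x)=\nu(f(x))$. In particular, a function with $x=0$ is not a successor. All counter instructions on values below $p-1$ are therefore imitated exactly, and the walker does not accept.
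\end{proof}

\subsection{From walkers to triples}

\begin{fact}\label{walker}
For every walker over $C$ there are a finite set $E_1$ of new variables, a subset $M\subseteq E_1$, variables $\mu\in M$ and $z,z'\in E_1-M$, and a set $\Bw$ of triples over $C\cup E_1$, such that for every finite $I\supseteq C$ disjoint from $E_1$:
\begin{enumerate}
\item Let $\Bw$ hold in $\Sigma$ over $I\cup E_1$, and let $\sigma,\tau\in\Sigma$ agree on $M$. If the walker accepts $(\Sigma_\mu,\sigma,\tau)$, then some $\rho\in\Sigma$ agrees with $\sigma$ on $M\cup C\cup\{z\}$ and with $\tau$ at $z'$.
\item Let $\Sigma$ over $I$ be finite, and suppose the walker does not accept $(\Sigma,\sigma,\tau)$. Then there is a finite $\Sigma'$ over $I\cup E_1$ in which $\Bw$ and all $t^\mu$ with $t\in\ind(\Sigma)$ hold, and in which $\tr z{MY}{z'}$ fails for every $Y\subseteq C$ on which $\sigma,\tau$ agree.
\end{enumerate}
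\end{fact}

\begin{proof}
Take a variable $e_i$ for each pebble, and set $V_0:=C\cup\{e_1,\dots,e_r\}$ and $V:=V_0\cup\{z,z'\}$. We describe the runs of the walker by a first system of conditions on sets. We translate this into a second system, in which all sets contain $\sigma$ and $\tau$, and then into triples by Example~\ref{marker}.

\medskip\noindent
\emph{The first system.}
Its data are a Cartesian product $A=\prod_{\xi\in V_0}A_\xi$, a subset $G\subseteq A$, and $\sigma_0,\tau_0\in G$. A subset of $A$ is a \emph{cylinder over $X$} iff membership in it depends only on the values on $X$. The unknowns are subsets $R_{\dots}$ of $A$, among them one $R_q$ for each state $q$. The conditions are as follows, for all pebbles $i,j$ and all $c\in C$.
\begin{itemize}
\item $G\subseteq R_{i,c}$, and $R_{i,c}$ is a cylinder over $\{e_i,c\}$.
\item $R_{i,c}\cap R_{j,c}\subseteq R_{i,j,c}$, and $R_{i,j,c}$ is a cylinder over $\{e_i,e_j\}$.
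\item $\sigma_0\in R_\sigma$ and $\tau_0\in R_\tau$. These sets are cylinders over $\{e_1\}$ and $\{e_2\}$ respectively, and $R_\sigma\cap R_\tau\subseteq R_{\mathrm{start}}$.
\item For an edge $q\to q'$ which compares pebbles $i,j$ at $c$: $R_q\cap R_{i,j,c}\subseteq R_{q'}$.
\item For an edge $\eta:q\to q'$ which moves pebble $i$: $R_q\subseteq R_\eta\subseteq R_{q'}$, and $R_\eta$ is a cylinder over $\{e_j:j\ne i\}$.
\item For the accepting state, $R_{\mathrm{acc}}$ is a cylinder over $\emptyset$.
\end{itemize}

Suppose the walker, on input $(G,\sigma_0,\tau_0)$, reaches state $q$ with pebbles on $s_1,\dots,s_r$. Then in any solution, $R_q$ contains all $\omega\in A$ with $\omega(e_i)=s_i(e_i)$ for all $i$. This follows by induction on the run. The start and the moves are immediate. For a comparison with $s_i(c)=s_j(c)$, change the value of $\omega$ at $c$ to $s_i(c)$. The result lies in $R_{i,c}\cap R_{j,c}$, so $\omega\in R_{i,j,c}$. We conclude:
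\begin{itemize}
\item[$(\dagger)$] If the walker accepts $(G,\sigma_0,\tau_0)$, then $R_{\mathrm{acc}}=A$ in every solution.
\end{itemize}

\medskip\noindent
\emph{The second system.}
Its unknowns are function sets over $V$. There is one, $\widehat R$, for each unknown $R$ of the first system, and there are five more, $\widehat G,G',U,H,H'$. We say that $\xi$ is \emph{free} in a set iff $\tr\xi\emptyset{V-\{\xi\}}$ holds in it. The conditions are:
\begin{itemize}
\item[(S1)] $\widehat G\subseteq U$, every $\xi\in V_0$ is free in $U$, and $U\subseteq\widehat R$ for each unknown $R$ of the first system.
\item[(S2)] $\widehat G\subseteq G'$, both $z$ and $z'$ are free in $G'$, and $G'\subseteq\widehat R_{i,c}$ for all $i,c$.
\item[(S3)] $z'$ is free in $H$, $z$ is free in $H'$, $H\subseteq\widehat R_\sigma$, and $H'\subseteq\widehat R_\tau$.
\item[(S4)] $\widehat R\cap\widehat R'\subseteq\widehat R''$, for each condition $R\cap R'\subseteq R''$ between unknowns of the first system. A plain inclusion is the case $R=R'$.
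\item[(S5)] $\tr{Xzz'}\emptyset{V_0-X}$ holds in $\widehat R$, whenever $R$ has to be a cylinder over $X$.
\item[(S6)] $\widehat R_{\mathrm{acc}}\cap H$ is contained in every unknown of the second system.
\end{itemize}

\medskip\noindent
\emph{The triples.}
Let $M$ contain a marker $\mu_Q$ for each unknown $Q$ of the second system. Set $\mu:=\mu_{\widehat G}$ and $E_1:=(V-C)\cup M$. The set $\Bw$ consists of
\begin{itemize}
\item[(T1)] $\tr{\mu_Q}V{M-\{\mu_Q\}}$ for each $Q$,
\item[(T2)] $\tr X{\mu_Q}Z$, whenever $\tr X\emptyset Z$ has to hold in $Q$,
\item[(T3)] $\tr V{\{\mu_Q,\mu_{Q'}\}}{\mu_{Q''}}$, for each condition $Q\cap Q'\subseteq Q''$. Again $Q=Q'$ is allowed. We omit the trivial conditions in which $Q''$ is $Q$ or $Q'$.
\end{itemize}

\medskip
(1) Interpret each unknown $Q$ as $\Sigma_{\mu_Q}\re V$. All these sets contain $\sigma\re V$ and $\tau\re V$. Repeated use of (T1) gives:
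\begin{itemize}
\item[$(\ddagger)$] If $\omega$ lies in several of the sets, then a single $f\in\Sigma$ with $f\re V=\omega$ agrees with $\sigma$ at all their markers.
\end{itemize}
If $\omega\in Q\cap Q'$, a witness of (T3) for this $f$ and $\sigma$ shows $\omega\in Q''$. Together with (T2), this shows that we have a solution of the second system.

Set $G:=\Sigma_\mu\re V_0$, $\sigma_0:=\sigma\re V_0$, and $\tau_0:=\tau\re V_0$. Let $A_\xi$ be the set of values of $\xi$ in $G$. Write $00$ for the pair $(\sigma(z),\sigma(z'))$, and $01$ for $(\sigma(z),\tau(z'))$. Starting from $\sigma\re V$ and changing one value at a time, (S1) gives $A\times\{00\}\subseteq U$. Likewise, (S2) gives $G\times\{01\}\subseteq G'$, and (S3) gives $(\sigma_0,01)\in H$ and $(\tau_0,01)\in H'$.

Define $R:=\{\omega\in A:(\omega,01)\in\widehat R\}$. These sets solve the first system. Only the cylinder conditions need an argument. Let $\omega\in R$, and let $\omega'\in A$ agree with $\omega$ on $X$. We have $(\omega',00)\in U\subseteq\widehat R$, and (S5), applied to $(\omega,01)$ and $(\omega',00)$, gives $\omega'\in R$.

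By $(\dagger)$, $(\sigma_0,01)\in\widehat R_{\mathrm{acc}}\cap H$. By (S6) it lies in all the sets, and $(\ddagger)$ gives $\rho$.

\medskip
(2) Let $A_{e_i}:=\Sigma$, and for $c\in C$ let $A_c$ be the set of values of $c$ in $\Sigma$. Let $G$ consist of the points $(s\re C,s,\dots,s)$ with $s\in\Sigma$, and let $\sigma_0,\tau_0$ be the points for $\sigma,\tau$. Each $\omega\in A$ now describes a position of the pebbles, with pebble $i$ on the function $\omega_i:=\omega(e_i)$. The first system is solved by
\begin{gather*}
R_{i,c}:=\{\omega:\omega_i(c)=\omega(c)\},\qquad R_{i,j,c}:=\{\omega:\omega_i(c)=\omega_j(c)\},\\
R_\sigma:=\{\omega:\omega_1=\sigma\},\qquad R_\tau:=\{\omega:\omega_2=\tau\},\\
R_q:=\{\omega:\text{some run reaches $q$ with this position}\},
\end{gather*}
with $R_\eta$ the least cylinder of the required kind containing $R_q$. Here $R_{\mathrm{acc}}=\emptyset$.

Let $z,z'$ range over $\{0,1\}$, and set
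\begin{gather*}
U:=A\times\{00,10,11\},\qquad\widehat R:=U\cup(R\times\{01\}),\\
\widehat G:=G\times\{00,10,11\},\qquad G':=G\times\{0,1\}^2,\\
H:=(\{\sigma_0\}\times\{00,01\})\cup(\{\tau_0\}\times\{10,11\}),\\
H':=(\{\sigma_0\}\times\{00,10\})\cup(\{\tau_0\}\times\{0,1\}^2).
\end{gather*}
Conditions (S1)--(S4) are read off from the definitions. (S5) holds, as for each pair of values at $z,z'$, the corresponding part of $\widehat R$ is $A$ or $R$, and so is a cylinder over $X$. Finally,
\[
\widehat R_{\mathrm{acc}}\cap H=\{(\sigma_0,00),(\tau_0,10),(\tau_0,11)\},
\]
and these points lie in every set. So (S6) holds.

For $\omega\in A\times\{0,1\}^2$, define $f_\omega$ as follows. On $V$ it is $\omega$, and on $I-C$ it agrees with $\omega_1$. At $\mu_Q$ its value is a fixed new symbol $*$ if $\omega\in Q$, and is $\omega$ itself otherwise. Let $\Sigma'$ be the set of all $f_\omega$.

(T1) holds, as the values on $V$ determine the function. Different $f_\omega,f_{\omega'}$ agree at $\mu_Q$ iff $\omega,\omega'\in Q$. This gives (T2). It also gives (T3): two functions which agree at $\mu_Q$ and $\mu_{Q'}$ agree at $\mu_{Q''}$, so the first is a witness. The $f_\omega$ with $\omega\in\widehat G$ restrict on $I$ exactly to $\Sigma$, so $t^\mu$ holds for $t\in\ind(\Sigma)$.

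The functions for $(\sigma_0,00)$ and $(\tau_0,11)$ agree on $Y$, and have the value $*$ at all markers. A witness of $\tr z{MY}{z'}$ for them would come from a point of $U$ with $01$ at $z,z'$. There is no such point.
\end{proof}

\section{There is no short characterization}\label{short}

\subsection{Coding words by rules}

For $n\ge8$, set $N:=n2^{n-6}$. By Fact~\ref{size}, we can compute $2N$ different members $d_{i,b}$ of $D$, where $1\le i\le N$ and $b\in\{0,1\}$. For $v\in\{0,1\}^N$, let $S_v:=\{d_{i,v_i}:1\le i\le N\}$.

\begin{theorem}\label{coding}
Let $\varphi$ be a partial computable function from binary words to $\{0,1\}$. There is a finite set $E$ of variables, depending only on $\varphi$, with the following property. From $n\ge8$ and $v\in\{0,1\}^N$ one can compute a rule $P_v\Rightarrow\gamma$ over $[n]\cup E$ such that
\begin{enumerate}
\item if $\varphi(v)=1$, the rule is valid,
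\item if $\varphi(v)=0$, the rule is not finitely valid.
\end{enumerate}
Moreover, $P_v=B\cup\{d^*:d\in S_v\}$. Here $B$ and $\gamma$ depend only on $\varphi$ and $n$, every triple in $B$ has an outside contained in $E$, and $d^*$ is $d$ with two fixed variables from $E$ added to the middle.
\end{theorem}

\begin{proof}
Number $c_0,c_1$ as $n+1,n+2$, so that $w=n+2$. Consider the following reader. It computes $n$, $N$ and the $d_{i,b}$ from $w$, and guesses a word $v'\in\{0,1\}^N$. It carries out the tests for all $d\in S_{v'}$, one after the other. Then it computes $\varphi(v')$, and accepts iff the result is $1$. A fixed number of pebbles suffices, as a test needs only the last two members of the chain $\rho_0,\rho_1,\dots$ at any time.

Apply Fact~\ref{reader} to this reader, and Fact~\ref{walker} to the resulting walker. Set
\begin{gather*}
E:=\{c_0,c_1\}\cup C\cup E_1,\qquad t^*:=(t^g)^\mu,\qquad\gamma:=\tr z{Mg}{z'},\\
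B:=\Bw\cup\{t^\mu:t\in\Br\}\cup\{t^*:t\in\Bl\}.
\end{gather*}
By inspection, every triple in $B$ has an outside contained in $E$.

(1) Let $P_v$ hold in $\Sigma$, and let $\sigma,\tau$ agree on $M\cup\{g\}$. Then $\Br$ holds in $\Sigma_\mu$, and $\Bl\cup S_v$ holds in $(\Sigma_\mu)_g$. By Proposition~\ref{test}(1), the reader accepts the restriction of $((\Sigma_\mu)_g,\sigma,\tau)$ to $[w]$, guessing $v'=v$. By Fact~\ref{reader}(1), the walker accepts $(\Sigma_\mu,\sigma,\tau)$. Fact~\ref{walker}(1) gives a witness of $\gamma$, as $g\in C$.

(2) Take the finite input given by Proposition~\ref{test}(2) for $S_v$. On it, only runs with $v'=v$ can complete the tests. So the reader does not accept. The counter operations of a run depend only on $v'$, except that the run may stop early. There are finitely many $v'$, and the computation of $\varphi$ is entered only for $v$, where it halts. So the counters have a common bound. Fact~\ref{reader}(2), followed by Fact~\ref{walker}(2) with $Y=\{g\}$, gives a finite function set in which $P_v$ holds and $\gamma$ fails.
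\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
There is $\varepsilon>0$ such that the following holds for all sufficiently large $n$, and for every class $\K$ with $\Sf\subseteq\K\subseteq\Sn$.
\begin{enumerate}
\item There is a relation $T\notin\Sn$ on $[n]$ such that, for every set $J$ of at most $\varepsilon n2^n$ triples, some finite $\Sigma$ has $\ind(\Sigma)\cap J=T\cap J$. So $\K$ cannot be defined by a set of conditions, each of which depends only on the truth values of at most $\varepsilon n2^n$ triples over $[n]$.
\item Every circuit which recognizes $\K$, even a nondeterministic one, has size at least $2^{\varepsilon n2^n}$.
\item Every program which lists $\K$ has at least $\varepsilon n2^n$ bits.
\end{enumerate}
For $\K=\Sn$ and $\K=\Sf$, all three bounds are optimal up to the value of $\varepsilon$.
\end{theorem}

For (2), we transfer a function which is hard by its very definition through an economical reduction. This method is due to L.~Stockmeyer and A.~Meyer \cite{SM02}. Part (1) then follows, as short rules would give a small circuit. Part (3) is a diagonal argument.

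\begin{proof}
Optimality is Proposition~\ref{upper}. For the lower bounds, we apply Theorem~\ref{coding} to a fixed $\varphi$, and work over $n+\kappa$ variables, where $\kappa:=|E|$. Thus $\K$ will be a class of relations on $[n]\cup E$, identified with $[n+\kappa]$. As $\kappa$ is constant,
\[
N=\Theta\bigl((n+\kappa)2^{n+\kappa}\bigr),\qquad 4^{n+\kappa}=2^{o(N)}.
\]
So it suffices to prove bounds $\Omega(N)$ in (1) and (3), and $2^{\Omega(N)}$ in (2).

\medskip\noindent
\emph{Proof of (2).}
There are $2^{O(N2^{N/2})}$ nondeterministic circuits of size at most $2^{N/2}$, and $2^{2^N}$ subsets of $\{0,1\}^N$. So for large $N$, some subset is recognized by none of them. Let $Z_N$ be the lexicographically first such subset, or $\emptyset$ if there is none. Set $\varphi(v):=0$ if $v\in Z_{|v|}$, and $\varphi(v):=1$ otherwise. This function is total and computable. By Theorem~\ref{coding},
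\[
v\in Z_N\quad\text{iff}\quad\text{there is $T\in\K$ with $P_v\subseteq T$ and $\gamma\notin T$.}
\]
From a nondeterministic circuit of size $s$ for $\K$, we get one of size $s+O(4^{n+\kappa})$ for $Z_N$, by guessing $T$. Hence $s\ge2^{N/2}-2^{o(N)}$.

\medskip\noindent
\emph{Proof of (1).}
Keep the same $\varphi$. Let $\lambda:=128\cdot4^\kappa$. Choose $0<\varepsilon_0<1$ with $(3\lambda/\varepsilon_0)^{\varepsilon_0}\le2^{1/4}$. Call a rule \emph{short} iff it has at most $\varepsilon_0N$ premises.

It suffices to find, for large $n$, a relation $T$ which obeys all short finitely valid rules, but is not a set independence relation. Indeed, if $|J|\le\varepsilon_0N$, then
\[
T\cap J\subseteq\cl(T\cap J)\subseteq T.
\]
So $\cl(T\cap J)$ agrees with $T$ on $J$, and it comes from a finite function set by Fact~\ref{standard}(2). Suppose there is no such $T$. We construct a small circuit for $Z_N$.

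Let $T_{\max}:=\cl(B\cup\{d^*:d\in D\})$. A member of $T_{\max}$ is of \emph{type 1} iff one of its outsides is contained in $E$, and of \emph{type 2} otherwise.

There are few triples of type 2. Take any finite function set over $[n]$ in which $D$ holds, and extend it by constant values on $E$. Then all $d^*$ hold, and so does $B$, as each of its triples has a constant outside. So if $\tr XYZ$ is of type 2, the rule
\[
D\Rightarrow\tr{X\cap[n]}{Y\cap[n]}{Z\cap[n]}
\]
is finitely valid, and its conclusion has non-empty outsides. By Facts~\ref{closed} and~\ref{size}, there are at most $2\cdot4^\kappa|D|\le\lambda N$ triples of type 2.

Triples of type 1 may be more numerous, but we can replace them by forests. Let $P\subseteq T_{\max}$ with $|P|\le\varepsilon_0N$. Up to symmetry, the elementary parts of its members of type 1 are edges of $a$-cubes with $a\in E$. For each $a\in E$, choose a spanning forest of these edges. Let $P'$ consist of these forests and the members of $P$ of type 2. By Facts~\ref{standard} and~\ref{walk}, $\cl(P')=\cl(P)$, and each member of $P'$ follows from a single member of $P$.

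We count the possible $P'$. A forest can be described by giving, for each vertex, its parent or the information that it is a root. So there are at most $(n+\kappa)^{\kappa2^{n+\kappa}}=2^{o(N)}$ choices for the forests. The number of choices for the triples of type 2 is at most
\[
\sum_{j\le\varepsilon_0N}\binom{\lambda N}{j}\le(3\lambda/\varepsilon_0)^{\varepsilon_0N}\le2^{N/4}.
\]
Let $\mathcal R$ consist of all finitely valid rules which have a single premise, or whose set of premises is one of the $P'$. Then $|\mathcal R|\le2^{N/4+o(N)}$. We claim that
\[
v\in Z_N\quad\text{iff}\quad\text{some $T\subseteq T_{\max}$ obeys $\mathcal R$ and has $P_v\subseteq T$, $\gamma\notin T$.}
\]

``$\Rightarrow$'': Take $T:=\cl(P_v)$, and use Theorem~\ref{coding}(2).

``$\Leftarrow$'': Let $P\subseteq T$ with $|P|\le\varepsilon_0N$. The rules with a single premise give $P'\subseteq T$, and the other rules give $\cl(P)=\cl(P')\subseteq T$. So $T$ obeys all short finitely valid rules. By our assumption, it is a set independence relation. Hence $P_v\Rightarrow\gamma$ is not valid, and $v\in Z_N$ by Theorem~\ref{coding}(1).

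A circuit can guess $T$ and check the right hand side, with $T_{\max}$, $B$ and $\mathcal R$ built in. Each rule takes $O(4^{n+\kappa})$ gates. So $Z_N$ has a nondeterministic circuit of size $2^{N/4+o(N)}$, which is impossible for large $n$.

\medskip\noindent
\emph{Proof of (3).}
We use another $\varphi$. For a word $v=0^j1p$, set $\varphi(v):=1-\mathbf U(p,v)$ if $\mathbf U(p,v)$ is defined and is $0$ or $1$. In all other cases $\varphi$ is undefined. Apply Theorem~\ref{coding}.

Define $\mathbf V(p,v)$ as follows. Find $n\ge8$ with $|v|=n2^{n-6}$. Run $p$ on empty input, to obtain a list of relations on $[n+\kappa]$. Output $1$ if all of them obey $P_v\Rightarrow\gamma$, and $0$ otherwise. Choose $\pi$ with $\mathbf U(\pi p,v)=\mathbf V(p,v)$ for all $p,v$.

Suppose $p$ lists $\K$ and $|\pi p|<N$. Choose $j$ such that $v:=0^j1\pi p$ has length $N$. Then $\mathbf V(p,v)$ is defined, and $\varphi(v)=1-\mathbf V(p,v)$. If $\varphi(v)=1$, the rule is valid, so all members of $\K$ obey it, and $\mathbf V(p,v)=1$. If $\varphi(v)=0$, the rule has a finite counterexample, whose relation is in $\K$, so $\mathbf V(p,v)=0$. Both cases are contradictory. Hence $|p|\ge N-|\pi|$.
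\end{proof}

\subsection{Two consequences}

The first consequence recovers the undecidability theorem of \cite{Her95}. The second measures how far finite and arbitrary function sets are apart.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item No decidable set of rules contains all valid rules and only finitely valid ones.
\item The number of set independence relations on $[n]$ which come from no finite function set is $2^{\Theta(n2^n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The rules over $[n]$ in such a set would characterize a class between $\Sf$ and $\Sn$. A program of $O(\log n)$ bits would list it, contradicting Theorem~\ref{main}(3).

(2) Let $k:=|\Sn-\Sf|$. Given $n$ and $k$, enumerate $\Sf$ and the complement of $\Sn$ in parallel, until exactly $k$ relations have appeared in neither. At that point both enumerations are complete. So $\Sf$ is listed by a program of $\log_2(k+1)+O(\log n)$ bits. Theorem~\ref{main}(3) gives the lower bound for $k$, and Proposition~\ref{upper}(1) gives the upper bound.
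\end{proof}

\end{document}
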